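\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{parskip}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bf Sequential and Local Calibration of\\[2mm] Multi-Dimensional Martingales}
\\[1.5cm]
\parbox{13.5cm}{\small
{\bf Abstract.} Dupire's construction is sequential: the model up to time $T$ uses only options that expire by $T$. We ask what remains of this when a martingale over $\R^n$ is calibrated to European claims that do not determine its joint marginals. Suppose full smiles are quoted on finitely many currency pairs, or on finitely many baskets of real-valued assets. We prove that a sequential calibration exists if and only if the pairs form a tree, respectively the baskets are linearly independent, and if and only if the payoff space is closed under lower convex envelopes. For a currency triangle, or an index with its components, every sequential method fails on some market generated by a smooth uniformly elliptic diffusion.

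\medskip
Our main result is that calibration is nevertheless local in the logarithm of maturity. Consider two martingales with bounded, uniformly elliptic covariance and two-sided Gaussian bounds. If they give the same prices to an arbitrary fixed family of payoffs at the quoted maturities in $[T,\lambda T]$, they can be glued into one diffusion that keeps those prices. The factor $\lambda$ is explicit and depends only on the constants in the bounds. Hence quotes that are fitted by such models, with common constants, on overlapping windows of maturities are fitted by a single diffusion. No $\lambda$ works for all constants, already for the currency triangle.
}
\end{center}
\tableofcontents

\setcounter{section}{-1}
\section{Introduction}

This note is about the order in which option quotes can be used when a risk neutral martingale is calibrated to them. Interest rates are zero throughout. For a single tradable, Dupire's formula \cite{Dupire}
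\begin{align}
\sigma_t^2(K)=2\,\frac{\partial_tC(t,K)}{\partial_K^2C(t,K)}
\end{align}
has two virtues besides being explicit. It is \textsl{sequential}, in that later quotes never force a revision of the model at earlier times. It is also \textsl{local}, in that the existence of a model is decided by comparing neighbouring maturities (see \cite{Strassen,Kellerer}, and \cite{CarrMadan,DavisHobson} for finitely many quotes). By Strassen's theorem both virtues persist for several tradables, in discrete time, when the joint marginals are known.

In practice they are not known. With three currencies one observes three one-dimensional smiles, and in equity markets one observes the smiles of an index and of its components. The joint law at a given maturity is then a hidden state, which the calibration has to choose and carry to the next maturity.

Two kinds of method are in use. Local correlation models and particle methods \cite{Langnau,Guyon,GHL} advance forward in time, and may break down. Entropic and optimal transport methods \cite{Avellaneda,GLW,CCLR} solve one problem that couples all maturities. Our starting point is the paper of Kay \cite{Kay}, which treats both kinds. Its Theorem 2 shows that a mutual information calibration can proceed sequentially when a finite dimensional payoff space is closed under lower convex envelopes. Kay observes that this condition fails for three currencies, and therefore turns to a global problem in his Theorem 3. He also shows that some arbitrage free currency smiles are fitted by no local correlation model.

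Two questions remain. Could a better chosen class of models be calibrated sequentially? And if later quotes do matter, how much later? We obtain the following answers.
\begin{itemize}
\item In currency markets, and in basket markets over $\R^n$, with full smiles, Kay's condition is necessary as well as sufficient. It holds only when the market splits into independent one-dimensional problems (Theorem 1).
\item For a currency triangle or an index there are two smooth, uniformly elliptic markets with the same Black--Scholes smiles up to a time $T$, which admit no common joint law at an earlier time $T'$. Thus no sequential method fits both, whether or not it uses jumps, stochastic volatility or path dependence (Theorem 2).
\item Two models that obey ellipticity and Gaussian bounds with constants $\Lambda,M$, and that agree on the quotes in $[T,\lambda T]$, can be glued across that interval without changing those quotes (Theorem 3). Here
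\begin{align}\label{lambda}
\lambda=\Lambda^{14}\,\big(6\Lambda^2M^5\big)^{4M(\Lambda^2-1)} .
\end{align}
The set of maturities is arbitrary. So is the family of payoffs, provided it is the same at every maturity.
\item Consequently, for such models, the global calibration problem splits into independent problems on windows of ratio $\lambda^2$. The resulting model at time $t$ depends only on quotes with maturities in $[t/\lambda^2,\lambda^2t]$, and it fits all quotes exactly (Theorem 4).
\end{itemize}

We know of no earlier result of either type for partially known marginals. The consistency of three smiles at one maturity is studied in \cite{Piterbarg}. Stitching of monthly SPX--VIX calibrations is analysed in \cite{Acharya}; there adjacent blocks share a fully prescribed marginal, so no hidden state arises. For one asset with bid--ask spreads, \cite{Lee} shows that certain calendar conditions do not suffice for consistency.

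Several of our ingredients are classical. Finite sets determined by their projections, and densities invisible to finitely many projections, are standard in tomography (see \cite{Renyi,Heppes}). Formula (\ref{duhamel}) is the identity behind the comparison theorems of \cite{Hajek,EJS}. Local volatilities built from mixtures of densities appear in \cite{BrigoMercurio}, and from signed mixtures in \cite{Hobson}.

The sections are as follows.
\begin{enumerate}
\item Vanilla markets, Theorem 1 and its easy half.
\item Lower convex envelopes of vanilla portfolios.
\item Theorem 2 and the end of the proof of Theorem 1.
\item Theorem 3, the idea behind it, and its reduction to a Main Lemma.
\item Proof of the Main Lemma.
\item Theorem 4 and the extent to which it is sharp.
\end{enumerate}
Appendix A states the two facts on diffusions that we quote from the literature.

\textbf{Remark on notation:}
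\begin{itemize}
\item We treat two state spaces together. In the \textsl{additive case}, $\Omega=\R^n$, $z=x$ and $\cD_{ij}=\partial_i\partial_j$. In the \textsl{multiplicative case}, $\Omega=(0,\infty)^n$, $z^i=\log x^i$ and $\cD_{ij}=x^ix^j\partial_i\partial_j$ (no sum). Convolution $*$ refers to addition, respectively to componentwise multiplication. It commutes with $\cD_{ij}$.
\item Martingales take values in $\Omega$ and start at a fixed spot $x_*$. The space $\mathcal E(\Omega)$ consists of the continuous functions of at most linear growth, and $\pr{\mu}{f}=\int f\,d\mu$. A measure and its density share the same letter.
\item For a measure $J$ with values in symmetric matrices, $\D J$ is the distribution $f\mapsto\frac12\sum_{ij}\int\cD_{ij}f\,dJ^{ij}$. Inequalities between matrices are in the sense of quadratic forms.
\item We fix a positive definite matrix $\Sigma$. The \textsl{reference model} has generator $\frac12\sum\Sigma^{ij}\cD_{ij}$, so it is the Bachelier or the Black--Scholes model. Its convolution semigroup is $\gamma_t$ and its marginals are $p^0_t=\delta_{x_*}*\gamma_t$.
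\end{itemize}

\section{Sequential Calibration revisited}

\textbf{Definition 1:} A \textsl{vanilla market} is a finite set of quoted underlyings $e$. Each has a rate $u_e$, a num\'eraire $N_e$ and a linear form $\ell_e$. There are two types.
\begin{itemize}
\item In a \textsl{basket market}, on either state space, $u_e=\ell_e(x)$ and $N_e=1$. The forms $\ell_e$ are nonzero, pairwise non-proportional, and span the dual of $\R^n$. We put $\xi(x)=x$.
\item In a \textsl{currency market}, $\Omega=(0,\infty)^n$, $x^0:=1$, and the underlyings are the edges of a connected simple graph on $\{0,\dots,n\}$. For $e=\{i,j\}$ we put $u_e=x^i/x^j$, $N_e=x^j$ and $\ell_e(\xi)=\xi^i-\xi^j$, where $\xi^i(x)=\log x^i$.
\end{itemize}
The \textsl{quotes} of a martingale $X$ at maturity $t$ are the expectations of $N_e\,(u_e-K)^+$ at $X_t$, for all $e$ and $K$.

In both types $u_e$ is an increasing function of $\ell_e(\xi)$. The quotes determine the expectation of every payoff in
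\begin{align}
\cH:=\Big\{\text{affine}+\sum_eN_e\,f_e(u_e)\ \Big|\ f_e\text{ continuous, of at most linear growth}\Big\}.
\end{align}
This space does not depend on the orientation of the edges. An affine function plus a linear combination of finitely many quoted calls is called a \textsl{finite portfolio}.

\textbf{Definition 2:} Fix maturities $T_1<\dots<T_d$ with $d\geq2$. Quotes at these maturities are \textsl{arbitrage free} if they are the quotes of some martingale. A \textsl{sequential calibration} assigns to all arbitrage free quotes a martingale that reproduces them, in such a way that for each $k$ the law of $(X_{T_1},\dots,X_{T_k})$ depends only on the quotes at $T_1,\dots,T_k$.

No measurability or continuity of the assignment is required, and the martingale may be of any kind.

\textbf{Definition 3 (\cite{Kay}):} The lower convex envelope $\conv(h)$ is the supremum of the affine minorants of $h$ on $\Omega$. The space $\cH$ is \textsl{closed under lower convex envelopes} if for each $h\in\cH$ either $\conv(h)\in\cH$ or $\conv(h)\equiv-\infty$.

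\textbf{Theorem 1:} For a currency market, or a basket market on $\R^n$, the following are equivalent.
\begin{itemize}
\item \textbf{Property 1:} A sequential calibration exists.
\item \textbf{Property 2:} $\cH$ is closed under lower convex envelopes.
\item \textbf{Property 3:} The forms $\ell_e$ are linearly independent. For currencies this says that the graph is a tree.
\end{itemize}

\textbf{Proof of $3\Rightarrow1$ and $3\Rightarrow2$:} The rates $u_e$ are now free coordinates on $\Omega$. For currencies, root the tree at $0$ and let $N_e$ be the coordinate of the parent vertex of $e$. Then $x^j$ is the product of the rates along the path from $0$ to $j$, and $N_e$ does not involve $u_e$. Hence, for both types, if the rates of a random point $X$ are independent variables $Y_e$ with means $u_e(x)$, then
\begin{align}\label{indep}
\E X=x,\qquad \E\big[N_e(X)f(Y_e)\big]=N_e(x)\,\E f(Y_e).
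\end{align}

Arbitrage free quotes at $T_k$ determine the law $\mu_{e,k}$ of $u_e$ under the weight $N_e/N_e(x_*)$. Since $N_ef(u_e)$ is convex whenever $f$ is, these laws increase in convex order with $k$. Using Strassen's theorem \cite{Strassen}, fix once and for all a martingale kernel for each ordered pair of laws on the line. Run the resulting Markov martingales independently for the different $e$. By (\ref{indep}) they define a martingale in $\Omega$ with the given quotes, and this assignment is sequential.

Next let $h=\text{affine}+\sum N_ef_e(u_e)$, and let $\bar h$ be obtained by replacing each $f_e$ by $\conv(f_e)$. Then $\bar h\leq h$, and $\bar h$ is either a convex element of $\cH$ or identically $-\infty$. Given $x$, choose finitely valued $Y_e$ with mean $u_e(x)$ such that $\E f_e(Y_e)$ approaches $\conv(f_e)(u_e(x))$. By (\ref{indep}), $\conv(h)(x)\leq\E h(X)\to\bar h(x)$. Thus $\conv(h)=\bar h$. \done

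The converse implications are proved at the end of Section \ref{failure}. They concern the following markets.

\textbf{Definition 4:} A \textsl{circuit} is a minimal linearly dependent set of forms $\ell_e$. The market is \textsl{irreducible} if $n\geq2$ and any two underlyings are joined by a chain of circuits in which consecutive circuits intersect.

A currency market is irreducible when its graph is $2$-connected, the triangle being the first example. An index with nonzero weights, quoted together with its $n\geq2$ components, is irreducible as well.

\section{Lower Convex Envelopes of Vanilla Portfolios}\label{envelopes}

In this section the market is irreducible. We show that $\cH$ is far from dense among all payoffs, whereas its lower convex envelopes are dense among the convex ones. We shall often use the payoff
\begin{align}
\Phi:=\sum_eN_e\sqrt{1+u_e^2}\ \in\cH .
\end{align}
It is Lipschitz and satisfies $\Phi\geq c(1+|x|)$ for some $c>0$. Its Hessian $\sum N_e(1+u_e^2)^{-3/2}\,\nabla u_e\otimes\nabla u_e$ is positive definite.

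\textbf{Lemma 1:} There is a nonzero $\sigma\in C_c^\infty(\Omega)$ with $\pr{\sigma}{h}=0$ for all $h\in\cH$. It is of the form $\sigma=\D U_0$ with $U_0$ smooth and compactly supported.

\textbf{Proof:} For baskets, let $D_0=\partial_1^2$ and let $D_e$ be the derivative along a nonzero vector in $\ker\ell_e$. For currencies, let $D_0=(x^1)^2\partial_1^2$. For $e=\{i,j\}$ with $i,j\neq0$ let $D_e=x^i\partial_i+x^j\partial_j-1$, and for $e=\{i,0\}$ let $D_e=x^k\partial_k$ with some $k\notin\{0,i\}$ (no sums).

These operators have constant coefficients in the coordinates $\xi$, and so do their adjoints. Hence they commute, and by the Fourier transform the adjoints are injective on $C_c^\infty$. Moreover $D_0$ kills affine functions, and $D_e$ kills $N_ef(u_e)$ in the sense of distributions. Take $\sigma=D_0^*\prod_eD_e^*w$ with $0\neq w\in C_c^\infty(\Omega)$. The factor $D_0^*$ gives it the form $\D U_0$. \done

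Call a finite set $S\subset\Omega$ \textsl{rigid} if each $u_e$ is injective on $S$, and if
\begin{align}
u_e(x)\in u_e(S)\ \text{ for all }e\qquad\Longrightarrow\qquad x\in S .
\end{align}
Here $x$ ranges over $\R^n$ for baskets and over $\Omega$ for currencies.

\textbf{Lemma 2:} Let $\cK\subset\Omega$ be compact and let $\rho>0$ be small. There is a rigid set $S$, within distance $\rho$ of $\cK$, such that each $x\in\cK$ is a convex combination of points of $S$ at distance at most $\rho$ from $x$.

\textbf{Proof:} We first show that generic configurations $(\xi(s))_{s\in S}$ are rigid. Suppose $u_e(x)=u_e(s_e)$ with $s_e\in S$ for every $e$. A circuit $\mathcal C$ carries a relation $\sum_{e\in\mathcal C}c_e\ell_e=0$ with all $c_e\neq0$. Evaluating it at $\xi(x)$ gives
\begin{align}
\sum_{s\in S}\Big(\sum_{e\in\mathcal C,\ s_e=s}c_e\ell_e\Big)\big(\xi(s)\big)=0 .
\end{align}
If $e\mapsto s_e$ is not constant on $\mathcal C$, then by minimality of $\mathcal C$ this is a nontrivial linear condition on the configuration. There are finitely many such conditions. When none of them holds, $s_e$ is constant on circuits, hence constant by irreducibility. Since the forms span, $x\in S$. Injectivity of the $u_e$ excludes finitely many further hyperplanes.

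Now take a finite $\rho/4$-dense subset of the open $\rho$-neighbourhood of $\cK$, and perturb it into a rigid set that is still $\rho/3$-dense. For $x\in\cK$, every open half of the ball of radius $\rho$ about $x$ contains a point of $S$. The claim follows by separation. \done

Let $\cK_R$ denote $[-R,R]^n$ in the additive case and $[1/R,R]^n$ in the multiplicative case.

\textbf{Lemma 3:} Let $S\subset\cK_R$ be rigid, with $R\geq1$, and let $\varphi\in C_c(\Omega)$ and $\epsilon>0$. There is a finite portfolio $h$ such that
\begin{align}\label{hedge}
h=\varphi+\epsilon\ \text{ on }S,\qquad 0\leq h-\varphi\leq\epsilon+CR^{2n}(1+|x|)\ \text{ on }\Omega .
\end{align}
The constant $C$ depends only on $\|\varphi\|_\infty$ and on the market.

\textbf{Proof:} Pick $e_0$ with $N_{e_0}=1$. Let $g$ be piecewise linear, with $|g|\leq\|\varphi\|_\infty$ and $g(u_{e_0})=\varphi$ on $S$. For small $\delta>0$, call $e$ \textsl{good} at $x$ if $u_e(x)$ is within $\delta$ of $u_e(S)$. The points at which all $e$ are good form a compact set $G_\delta$, which decreases to $S$ as $\delta\to0$. Fix $\delta<1/(2R^2)$ such that $g(u_{e_0})+\epsilon\geq\varphi$ on $G_\delta$.

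Let $k_e$ be piecewise linear with $0\leq k_e(u)\leq1+|u|$, vanishing on $u_e(S)$ and equal to $1+|u|$ at distance more than $\delta$ from $u_e(S)$. Put
\begin{align}
h:=g(u_{e_0})+\epsilon+2\|\varphi\|_\infty(2R^2)^n\sum_eN_e\,k_e(u_e).
\end{align}
All claims follow once we know that the last sum is at least $(2R^2)^{-n}$ outside $G_\delta$. For baskets it is at least $1$ there. For currencies, a good edge has its rate between $1/(2R^2)$ and $2R^2$. So every vertex $j$ joined to $0$ by good edges has $x^j\geq(2R^2)^{-n}$. Outside $G_\delta$, some edge $\{i,j\}$ that is not good has such a vertex as an endpoint, and its term equals $x^i+x^j$. \done

\textbf{Proposition 1:} Let $f$ be convex and Lipschitz on $\Omega$, let $\cK\subset\Omega$ be compact and let $\epsilon>0$. There is $h\in\cH$ with $f\leq\conv(h)$ on $\Omega$ and $\conv(h)\leq f+2\epsilon$ on $\cK$.

\textbf{Proof:} Take $S$ from Lemma 2 with $\rho\,\mathrm{Lip}(f)\leq\epsilon$. Choose $c$ with $c\Phi\geq f$, and $\zeta\in C_c(\Omega)$ with $0\leq\zeta\leq1$ and $\zeta=1$ on $S$. Apply Lemma 3 to $\varphi=\zeta(f-c\Phi)$ and add $c\Phi$ to the result. This gives $h\in\cH$ with $h\geq f$ on $\Omega$ and $h=f+\epsilon$ on $S$. The lower bound follows at once. The upper bound follows by writing $x\in\cK$ as a convex combination of nearby points of $S$. \done

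\section{Failure of Sequential Calibration in Smooth Markets}\label{failure}

\textbf{Definition 5:} A \textsl{model} is a continuous martingale $X$ such that $Z=z(X)$ has quadratic covariation $d\langle Z^i,Z^j\rangle_t=a_t^{ij}dt$. Its \textsl{flux} is $A_t(dx)=\E[a_t;X_t\in dx]$. The density of $A_t$ with respect to the marginal $p_t$ is its \textsl{local covariance} \cite{Gyongy}. The model is a \textsl{diffusion} if $a_t=a(t,X_t)$. A diffusion is \textsl{smooth} if $a$ is uniformly positive definite and bounded together with all its $z$-derivatives, uniformly in time.

By It\^o's formula, $\partial_tp_t=\D A_t$. Conversely, a flow of probability measures that solves such an equation with a nonnegative flux comes from a diffusion (see Fact 1 in Appendix A for the precise statement). We shall therefore construct flows and fluxes only.

\textbf{Theorem 2:} Let the market be irreducible and let $T>0$. There is $T'\in(0,T)$ with the following properties.
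\begin{itemize}
\item[a)] There are smooth diffusions $P^+,P^-$ on $[0,2T]$, both with the quotes of the reference model at all maturities up to $T$, such that any martingale with the quotes of $P^+$ and any martingale with the quotes of $P^-$ have different laws at time $T'$.
\item[b)] There is a smooth diffusion $P$ on $[0,T]$, with the quotes of the reference model on $[T',T]$, such that no martingale has both the quotes of $P$ on $[0,T]$ and the quotes of $P^+$ on $[T',2T]$.
\end{itemize}
Both statements remain true if only a suitable finite set of quotes has to be matched, and only up to a suitable positive error.

A piecewise linear change of time keeps the diffusions smooth and makes $T/T'$ as large as we like. So a) rules out every method that looks ahead by a fixed factor. Likewise b) gives, for every $\lambda>1$, quotes that are fitted by no martingale although each window $[t,\lambda t]$ is fitted by a smooth diffusion.

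The mechanism is simple. A small martingale move carries almost all of the mass close to a rigid set, and there the smiles reveal the joint law. The next lemma does this within the class of smooth diffusions.

\textbf{Lemma 4:} Let $t_1,\tau,\epsilon>0$ and $\varphi\in C_c^\infty(\Omega)$. Let $p=p^0_{t_1}+\sigma_1$ be a strictly positive probability density, with $\sigma_1\in C_c^\infty(\Omega)$. There is a compact $\cK\subset\Omega$ such that for every $\delta>0$ one can find $\alpha\in(0,1)$, a finite portfolio $h\geq\varphi$, and a smooth matrix field $U\geq0$ supported in $\cK$ with $\int\mathrm{tr}\,U\leq\delta$, having the following properties. The flow
\begin{align}\label{concentrate}
p_t:=p^0_{t_1+\alpha(t-t_1)}+\sigma_1+\frac{t-t_1}{\tau}\,\D U,\qquad t_1\leq t\leq t_1+\tau,
\end{align}
is strictly positive and has the local covariance of a smooth diffusion. Its endpoint $p'$ satisfies
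\begin{align}\label{reveal}
\pr{p'}{h}\leq\pr{p}{\varphi}+\epsilon,\qquad\pr{p'}{\Phi}\leq\pr{p}{\Phi}+\epsilon .
\end{align}

\textbf{Proof:} The tails of $p$ are normal or lognormal. So we can choose $R$ such that $\sigma_1$ is supported in $\cK_{R/4}$ and, with $C$ as in (\ref{hedge}),
\begin{align}
CR^{2n}\int_{\Omega\setminus\cK_{R/4}}(1+|x|)\,dp\leq\epsilon/4 .
\end{align}
Put $\cK=\cK_R$. Let $m=\zeta p$, where $\zeta$ is continuous and lies between the indicator functions of $\cK_{R/4}$ and $\cK_{R/2}$.

Apply Lemma 2 to $\cK_{R/2}$ with a small $\rho$. For each $x$ use the first admissible simplex in a fixed list. This gives a martingale coupling $\kappa(dx,dy)$ of $m$ with a measure $\nu$ on a rigid set $S\subset\cK$, under which $|y-x|\leq\rho$. By Taylor's formula, $\nu-m=\frac12\sum\partial_i\partial_jJ^{ij}$, where
\begin{align}
J=2\int\!\!\int_0^1(1-\theta)\,(y-x)(y-x)^T\,\delta_{x+\theta(y-x)}\,d\theta\,d\kappa\ \geq0,\qquad \mathrm{tr}\,J(\Omega)\leq\rho^2 .
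\end{align}
Take $h$ from Lemma 3 with tolerance $\epsilon/4$. The probability measure $\mu=p-m+\nu$ satisfies
\begin{align}
\pr{\mu}{h}-\pr{p}{\varphi}=\pr{\mu}{h-\varphi}+\pr{\nu-m}{\varphi}\leq\epsilon/2+\rho\,\mathrm{Lip}(\varphi),
\end{align}
and $\pr{\mu-p}{\Phi}\leq\rho\,\mathrm{Lip}(\Phi)$. For small $\rho$ it therefore satisfies (\ref{reveal}) strictly, and $R^2\rho^2\leq\delta$.

Let a tilde denote ordinary additive mollification, and let $0<c<1$. Put $U=c\tilde J$ in the additive case and $U^{ij}=c\tilde J^{ij}/(x^ix^j)$ in the multiplicative case. Then $\D U=c(\tilde\nu-\tilde m)$. Choose $c$ close to $1$, then the mollifier narrow, then $\alpha$ small. The inequalities (\ref{reveal}) persist for $p'$. Since $cm<p$ on $\cK$, the densities (\ref{concentrate}) are strictly positive. Their flux is $\alpha\Sigma\,p^0_{t_1+\alpha(t-t_1)}+U/\tau$. So the local covariance is smooth, positive definite, and equal to $\alpha\Sigma$ outside $\cK$. \done

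\textbf{Proof of Theorem 2:} Let $\chi$ be smooth, equal to $0$ on $[0,T/3]$ and to $1$ on $[T/2,T]$. With $\sigma$ from Lemma 1, the flows
\begin{align}
p^\pm_t:=p^0_t\pm\chi(t)\,\sigma,\qquad 0\leq t\leq T,
\end{align}
have the reference quotes and the fluxes $\Sigma p^0_t\pm\dot\chi\,U_0$. After scaling $\sigma$ down, they are strictly positive for $t>0$ and come from smooth diffusions.

Choose $\varphi\in C_c^\infty(\Omega)$ with $\pr{\sigma}{\varphi}=1$. Replace $\Phi$ by a large multiple of itself, so that both functions
\begin{align}
f^\pm:=\Phi\mp\varphi
\end{align}
are convex. Lemma 4 is unaffected by this. Put $\epsilon=1/10$. Continue $p^\pm$ over $[T,2T]$ by Lemma 4, applied with $\sigma_1=\pm\sigma$ and the test function $\mp\varphi$. This defines $P^\pm$ and finite portfolios $h^\pm\geq\mp\varphi$. If a martingale $X$ has the quotes of $P^\pm$ at $2T$, then by Jensen's inequality and (\ref{reveal}), for all $t\leq2T$,
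\begin{align}\label{upper}
\E f^\pm(X_t)\leq\E(\Phi+h^\pm)(X_{2T})\leq\pr{p^0_T\pm\sigma}{f^\pm}+2\epsilon=\pr{p^0_T}{f^\pm}-1+2\epsilon .
\end{align}
Choose $t_1<T$ such that $\pr{p^0_t}{\Phi}$ and $\pr{p^0_t}{f^+}$ vary by at most $\epsilon$ on $[t_1,T]$. Put $\tau=(T-t_1)/4$ and $T'=t_1+3\tau$.

\textbf{Proof of a):} Suppose the two martingales have the same law at $T'$. Add the two inequalities (\ref{upper}) at $t=T'$. Since $f^++f^-=2\Phi$ is priced by the quotes, we get
\begin{align}
2\pr{p^0_T}{\Phi}-2\epsilon\leq2\pr{p^0_{T'}}{\Phi}\leq2\pr{p^0_T}{\Phi}-2+4\epsilon ,
\end{align}
which is false.

\textbf{Proof of b):} Let $P$ follow the reference model until $t_1$. Continue it until $t_2=t_1+\tau$ by Lemma 4, with $\sigma_1=0$, the test function $\varphi$ and a small $\delta$. Put $v=t_1+\alpha\tau$. On $[t_2,t_2+\tau]$ use the constant covariance $(2-\alpha)\Sigma$. At $t=t_2+\tau$ the marginal is then $p^0_t+\D(U*\gamma_{t-v})$. On $[t_2+\tau,T']$ set
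\begin{align}
p_t:=p^0_t+\frac{T'-t}{\tau}\,\D(U*\gamma_{t-v}),\qquad\text{with flux}\quad\Sigma p_t-\frac1\tau\,U*\gamma_{t-v}.
\end{align}
Here $\tau\leq t-v\leq t-t_1$. In the coordinates $z$, the field $U*\gamma_{t-v}$ is thus a mixture, of mass at most $\delta$, of Gaussians that are strictly narrower than $p^0_t$ and have centres in a fixed compact set. Hence the quotients of $U*\gamma_{t-v}$ and of $\D(U*\gamma_{t-v})$ by $p^0_t$ are uniformly $O(\delta)$, as is each of their $z$-derivatives. For small $\delta$ we obtain a smooth diffusion with $p_{T'}=p^0_{T'}$. Let it follow the reference model on $[T',T]$.

A martingale with the quotes of $P$ at $t_1$ and $t_2$ satisfies
\begin{align}
\E f^+(X_{t_2})\geq\E\Phi(X_{t_1})-\E h(X_{t_2})\geq\pr{p^0_{t_1}}{f^+}-\epsilon\geq\pr{p^0_T}{f^+}-2\epsilon ,
\end{align}
which contradicts (\ref{upper}).

Both contradictions have a positive margin. They use finitely many maturities, and no payoffs other than $\Phi$ and finite portfolios. The payoff $\Phi$ differs from suitable finite portfolios by arbitrarily small multiples of $\sum N_e$, whose expectation is fixed by the spot. This proves the last sentence of the theorem. \done

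\textbf{End of Proof of Theorem 1.} Suppose first that the market is irreducible. Take the quotes of $P^\pm$ at $T'$ and $2T$ as the quotes at $T_1$ and $T_2$, and keep them constant afterwards. The proof of a) used only these two maturities, so Property 1 fails. If Property 2 held, then by Proposition 1 the density $\sigma$ would annihilate every Lipschitz convex function. But $\pr{\sigma}{f^-}=1$.

Now let the forms be dependent. Group the underlyings into classes joined by chains of circuits. The spans of the classes form a direct sum; for a graph the classes are its blocks (see \cite[Chapter 4]{Oxley}). Fix a class $\mathcal B$ that contains a circuit, and let $\Pi\subset\Omega$ be the set where all rates outside $\mathcal B$ equal their spot values. For baskets, $\Pi$ is an affine subspace parametrized by the span of $\mathcal B$. For currencies, each currency is pegged on $\Pi$ to exactly one currency of the block, and the one to which $0$ is pegged serves as domestic currency. In both cases $\Pi$ is the state space of an irreducible market with payoff space $\cH|_\Pi$.

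A martingale whose quotes outside $\mathcal B$ are the intrinsic values stays in $\Pi$. So Property 1 would pass to this irreducible market, and it must fail.

For Property 2, extend functions on $\Pi$ to $\Omega$ as functions of the baskets in $\mathcal B$, respectively as $1$-homogeneous functions of the currencies in the block. This extension preserves order and convexity, and maps $\cH|_\Pi$ into $\cH$. The envelope of an extended payoff therefore restricts to the envelope taken within $\Pi$. So Property 2 would pass to the irreducible market too, and it fails. \done

\section{Gluing Calibrated Martingales}\label{gluing}

From now on $\cH\subset\mathcal E(\Omega)$ is an arbitrary set of payoffs, finite or infinite, and $\cT$ is an arbitrary set of quoted maturities. The quotes are the prices of all $h\in\cH$ at all $t\in\cT$.

\textbf{Definition 6:} Let $\Lambda>1$ and $M\geq1$. A model with marginals $p_t$ and flux $A_t$ is \textsl{$(\Lambda,M)$-regular} if, for all $0\leq s<t$ up to its horizon,
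\begin{align}
\Lambda^{-1}\Sigma\,p_t\ &\leq\ A_t\ \leq\ \Lambda\Sigma\,p_t,\label{elliptic}\\
M^{-1}\,p_s*\gamma_{(t-s)/\Lambda}\ &\leq\ p_t\ \leq\ M\,p_s*\gamma_{\Lambda(t-s)} .\label{gauss}
\end{align}

On a bounded horizon, every diffusion whose covariance is bounded, uniformly positive definite and uniformly H\"older in $z$ is regular for some $\Lambda,M$ (Fact 2 in Appendix A). This includes the diffusions of Theorem 2. A regular model need not be Markov.

\textbf{Theorem 3:} Let $\lambda$ be given by (\ref{lambda}), and let $0<\lambda T\leq T^*<\infty$. Let $P$ on $[0,\lambda T]$ and $Q$ on $[0,T^*]$ be $(\Lambda,M)$-regular models with the same quotes at the maturities in $\cT\cap[T,\lambda T]$.
\begin{itemize}
\item[a)] There is a diffusion on $[0,T^*]$, with positive definite local covariance, that reproduces these common quotes. It has the marginals and local covariance of $P$ before $T$, and those of $Q$ after $\lambda T$.
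\item[b)] If all maturities in $[T,\lambda T]$ are quoted, its local covariance can be chosen between $\Sigma/(2\Lambda^3)$ and $2\Lambda\Sigma$.
\end{itemize}

We first explain the construction. Let $p_t,q_t$ be the marginals of $P,Q$. Every mixture $\eta p_t+(1-\eta)q_t$ has the right quotes, so one tries to let the weight $\eta$ decrease in time. This threatens the convex order, and the loss has to be paid for out of the variance that the two models produce. Ellipticity pays for a decay of $\eta$ like a power of $t$. That does not bring $\eta$ to zero, and the remainder cannot be neglected, because the tails of $p_t$ may be far heavier than those of $q_t$.

The remedy is a delay. The difference $p_s-q_s$ at an \textsl{earlier} quoted maturity $s$ is also invisible to $\cH$. So the signed combination
\begin{align}\label{ansatz}
r_t:=q_t+\eta(t)\,\big(p_{s(t)}-q_{s(t)}\big)
\end{align}
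has the right quotes too. Once $\eta$ is small, a Harnack inequality keeps $r_t$ positive while $s(t)$ falls behind $t$. When $t\geq\Lambda^2s$, the tails of $q_t$ have overtaken those of $p_s$, and $\eta$ can be switched off in finite time.

By Fact 1, applied to the concatenation of three flows, Theorem 3 follows from:

\textbf{Main Lemma:} Under the hypotheses of Theorem 3, there is a weakly continuous flow $(r_t)_{T\leq t\leq\lambda T}$ of probability measures with positive densities and mean $x_*$, and there are fluxes $J_t$ with positive definite densities, such that $r$ has the common quotes and
\begin{align}
\partial_tr_t=\D J_t,\qquad r_T=p_T,\qquad r_{\lambda T}=q_{\lambda T},\qquad J_t(\Omega)\leq2\Lambda\Sigma .
\end{align}
In case b) one can have $\Sigma r_t/(2\Lambda^3)\leq J_t\leq2\Lambda\Sigma r_t$. Only the restrictions of $P,Q$ to $[0,\lambda T]$ and the set $\cT\cap[T,\lambda T]$ are used.

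\section{Proof of Main Lemma}

Let $A_t,B_t$ be the fluxes of $P,Q$, and put
\begin{align}
\beta:=2M(\Lambda^2-1),\qquad\eta_0:=\frac1{6\Lambda^2M^5},\qquad\text{so that}\quad\lambda=\Lambda^{14}\eta_0^{-2\beta}.
\end{align}

\textbf{Two Harnack inequalities.} We have
\begin{align}
p_s&\leq M^2q_{\Lambda^2s},\label{H1}\\
q_s&\leq M^2q_t\qquad\text{for }s\leq t\leq\Lambda^2s,\label{H2}
\end{align}
and the same with $p$ and $q$ exchanged. Indeed, (\ref{gauss}) from time $0$ gives $p_s\leq Mp^0_{\Lambda s}\leq M^2q_{\Lambda^2s}$. For $s<t\leq\Lambda^2s$, the time $u=(\Lambda^2s-t)/(\Lambda^2-1)$ lies in $[0,s)$ and satisfies $\Lambda(s-u)=(t-u)/\Lambda$. Hence $q_s\leq Mq_u*\gamma_{\Lambda(s-u)}\leq M^2q_t$.

\textbf{A flux for $p_t-q_t$.} Define
\begin{align}
W^p_t:=\int_0^t\big(A_u-\Lambda^{-1}\Sigma\,p_u\big)*\gamma_{(t-u)/\Lambda}\,du .
\end{align}
For $f\in C_c^\infty(\Omega)$, let $F(u,x)=\pr{\delta_x*\gamma_{(t-u)/\Lambda}}{f}$. This function is bounded together with its $z$-derivatives, and $\partial_uF=-\frac1{2\Lambda}\sum\Sigma^{ij}\cD_{ij}F$. Apply It\^o's formula to $F(u,X_u)$ under $P$, and move $\cD_{ij}$ through the convolution onto $f$. The result is
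\begin{align}\label{duhamel}
p_t-p^0_{t/\Lambda}=\D W^p_t .
\end{align}
By (\ref{elliptic}) and the lower bound in (\ref{gauss}),
\begin{align}\label{W}
0\leq W^p_t\leq M(\Lambda-\Lambda^{-1})\,t\,\Sigma p_t=\frac{\beta t}{2\Lambda}\,\Sigma p_t .
\end{align}
The same holds for $q$. Subtracting, $p_t-q_t=\D(W^p_t-W^q_t)$.

Consequently, let $\eta$ and $s$ be continuous and piecewise $C^1$, with $s$ on each piece either constant or of positive derivative. Then the flow (\ref{ansatz}) is weakly continuous, has mass $1$ and mean $x_*$, and solves $\partial_tr_t=\D J_t$ with
\begin{align}\label{flux}
J_t=B_t+\eta\,\dot s\,(A_s-B_s)+\dot\eta\,(W^p_s-W^q_s),\qquad s=s(t).
\end{align}
It remains to choose $\eta$ and $s$.

\textbf{Proof of a):} Let $t_1=\eta_0^{-\beta}T$. On $[T,t_1]$ take $s=t$ and $\eta=(t/T)^{-1/\beta}$. Then $r_t=\eta p_t+(1-\eta)q_t$. By (\ref{W}),
\begin{align}
|\dot\eta|\,W^p_t\leq\frac{\eta}{2\Lambda}\Sigma p_t\leq\frac1{2\Lambda}\Sigma r_t,\qquad|\dot\eta|\,W^q_t\leq\frac1{2\Lambda}\Sigma q_t .
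\end{align}
Since $\dot\eta<0$, formula (\ref{flux}) gives
\begin{align}
\frac1{2\Lambda}\Sigma r_t\leq J_t\leq\Lambda\Sigma r_t+\frac1{2\Lambda}\Sigma q_t .
\end{align}

If $[t_1,\Lambda^4t_1]$ contains a quoted maturity, let $\tau$ be one. Otherwise let $\tau=t_1$. On $[t_1,\tau]$ keep $s=t$ and $\eta=\eta_0$, so that $r_t$ and $J_t$ satisfy (\ref{elliptic}).

On $[\tau,\Lambda^4\tau]$ freeze $s=\tau$. Keep $\eta=\eta_0$ until $\Lambda^2\tau$, and then let it decrease linearly to $0$ at $\Lambda^4\tau$. Two applications of (\ref{H2}) give $q_\tau\leq M^4q_t$, whence $r_t\geq\frac56q_t$. For $t\geq\Lambda^2\tau$, (\ref{H1}) and (\ref{H2}) also give $p_\tau\leq M^4q_t$. So both $|\dot\eta|W^p_\tau$ and $|\dot\eta|W^q_\tau$ are at most
\begin{align}
\frac{\eta_0}{\Lambda^2(\Lambda^2-1)\tau}\cdot\frac{M(\Lambda^2-1)\tau}{\Lambda}\cdot M^4\,\Sigma q_t\leq\frac1{6\Lambda}\Sigma q_t .
\end{align}
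Hence $\frac5{6\Lambda}\Sigma q_t\leq J_t\leq2\Lambda\Sigma q_t$. From time $\Lambda^4\tau\leq\Lambda^8t_1\leq\lambda T$ on, put $r_t=q_t$.

At a quoted maturity $t$, the difference $r_t-q_t$ is either zero or a multiple of $p_s-q_s$ with $s\in\cT\cap[T,\lambda T]$. Indeed, if $\tau$ is not quoted, then no point of $[\tau,\Lambda^4\tau]$ is. So $r$ has the common quotes.

\textbf{Proof of b):} To keep the covariance bounded on both sides, we switch the perturbation on with a delay as well, and we never freeze $s$. Put
\begin{align}
&t_0=\Lambda^2T,\qquad t_1=\Lambda^4T,\qquad t_2=\Lambda^8T,\\
&t_3=\Big(\frac{1-\eta_0}{\eta_0}\Big)^{2\beta}t_2,\qquad t_4=\Lambda^4t_3,\qquad t_5=\Lambda^6t_3\leq\lambda T .
\end{align}
Let $r_t=p_t$ before $t_0$ and $r_t=q_t$ after $t_5$. In between use five stages:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|l}
interval & $r_t$ & $s(t)$ & $\eta(t)$\\ \hline
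$[t_0,t_1]$ & $p_t+\eta(q_s-p_s)$ & $t/\Lambda^2$ & from $0$ to $\eta_0$, linear in $\log t$\\
$[t_1,t_2]$ & $p_t+\eta(q_s-p_s)$ & $t\sqrt{t/t_2}$ & $\eta_0$\\
$[t_2,t_3]$ & $q_t+\eta(p_s-q_s)$ & $t$ & from $1-\eta_0$ to $\eta_0$, by (\ref{logistic})\\
$[t_3,t_4]$ & $q_t+\eta(p_s-q_s)$ & $\sqrt{t\,t_3}$ & $\eta_0$\\
$[t_4,t_5]$ & $q_t+\eta(p_s-q_s)$ & $t/\Lambda^2$ & from $\eta_0$ to $0$, linear in $\log t$
\end{tabular}
\end{center}
In the middle stage,
\begin{align}\label{logistic}
\frac{\eta}{1-\eta}=\frac{1-\eta_0}{\eta_0}\Big(\frac t{t_2}\Big)^{-1/\beta},\qquad\text{so that}\quad t\dot\eta=-\frac{\eta(1-\eta)}{\beta}.
\end{align}
The flow is continuous at the junctions. Since $s(t)\in[T,\lambda T]$ throughout, it has the common quotes.

In the middle stage, both $\eta(1-\eta)p_t$ and $\eta(1-\eta)q_t$ are at most $r_t$. By (\ref{W}), the last term of (\ref{flux}) lies between $\pm\Sigma r_t/(2\Lambda)$. The other terms add up to $\eta A_t+(1-\eta)B_t$. So $\Sigma r_t/(2\Lambda)\leq J_t\leq2\Lambda\Sigma r_t$.

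The four outer stages are treated together, exchanging $P$ and $Q$ in the first two. In each of them
\begin{align}
\frac t{\Lambda^2}\leq s\leq t,\qquad\frac1{2\Lambda^2}\leq\dot s\leq\frac32,\qquad0\leq\eta\leq\eta_0 .
\end{align}
By (\ref{H2}), $\eta q_s\leq q_t/(6\Lambda^2)$. Therefore
\begin{align}\label{outer}
\tfrac56(q_t+\eta p_s)\leq r_t\leq q_t+\eta p_s,\qquad0\leq\eta\,\dot s\,B_s\leq\frac1{4\Lambda}\Sigma q_t .
\end{align}
Where $\dot\eta\neq0$ we have $s=t/\Lambda^2$ and $|\dot\eta|=\eta_0/(2t\log\Lambda)$. There $p_s,q_s\leq M^2q_t$ by (\ref{H1}) and (\ref{H2}). Since $\Lambda-\Lambda^{-1}\leq2\Lambda\log\Lambda$, the bound (\ref{W}) gives
\begin{align}
|\dot\eta|\,W^p_s,\ \ |\dot\eta|\,W^q_s\ \leq\ \frac{\eta_0M^3}{\Lambda}\Sigma q_t\leq\frac1{6\Lambda}\Sigma q_t .
\end{align}
Inserting these bounds in (\ref{flux}) and using (\ref{outer}), we obtain
\begin{align}
J_t&\geq\Big(1-\frac14-\frac16\Big)\frac1\Lambda\Sigma q_t+\frac{\eta}{2\Lambda^3}\Sigma p_s\geq\frac1{2\Lambda^3}\Sigma r_t,\\
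J_t&\leq\Big(\Lambda+\frac1{6\Lambda}\Big)\Sigma q_t+\frac32\Lambda\eta\,\Sigma p_s\leq\frac32\cdot\frac65\,\Lambda\Sigma r_t\leq2\Lambda\Sigma r_t .
\end{align}
This proves the Main Lemma, and with it Theorem 3. \done

\section{Calibration Window by Window}

Let quotes be given for the payoffs $\cH$ at maturities $\cT\subset(0,T^*]$. They are not assumed to be free of arbitrage. Fix $\Lambda,M$ and let $\lambda$ be as in (\ref{lambda}). Put $\tau_k=\min(\lambda^k,1)\,T^*$, and define the overlapping windows
\begin{align}
I_k:=[\tau_k,\tau_{k+2}],\qquad k=-1,-2,\dots
\end{align}

\textbf{Theorem 4:} Suppose that for each $k$ there is a $(\Lambda,M)$-regular model $P^k$ on $[0,\tau_{k+2}]$ that reproduces the quotes with maturities in $I_k$. Then one diffusion on $[0,T^*]$, with positive definite local covariance, reproduces all the quotes. If $\cT=(0,T^*]$, its local covariance can be chosen between $\Sigma/(2\Lambda^3)$ and $2\Lambda\Sigma$.

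If each $P^k$ is selected from the quotes in $I_k$ alone, then the marginal and the local covariance at time $t$ depend only on the quotes with maturities in $[t/\lambda^2,\lambda^2t]$.

\textbf{Proof:} The models $P^{k-1}$ and $P^k$ both reproduce the quotes in $[\tau_k,\tau_{k+1}]=[\tau_k,\lambda\tau_k]$. On this interval use the flow of the Main Lemma from the first to the second. It ends at the marginal of $P^k$ at $\tau_{k+1}$, which is where the next flow begins. We obtain a flow $r_t$ on $(0,T^*]$ that has all the quotes.

The fluxes of $r$ and of the $P^k$ have total mass at most $2\Lambda\Sigma$. Hence $\pr{r_t}{f}=f(x_*)+O(t)$ for every $f\in C_c^\infty(\Omega)$, and $r_t\to\delta_{x_*}$ as $t\to0$. Fact 1 provides the diffusion. Finally, for $t\in[\tau_k,\tau_{k+1}]$ only the windows $I_{k-1}$ and $I_k$ were used, and they lie in $[t/\lambda^2,\lambda^2t]$. \done

The hypothesis holds in particular when the market is generated by an unknown $(\Lambda,M)$-regular model. Then any choice of $(\Lambda,M)$-regular fits on the separate windows leads to an exact global fit. The choices need no coordination, and their joint laws need not agree anywhere. With finitely many maturities, the reference model can be used on the windows that contain no quote, provided it belongs to the class.

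The next statement contrasts with Theorem 2. It says that distant quotes do not exclude any regular joint law that the nearby quotes allow.

\textbf{Corollary:} Let $Q$ be $(\Lambda,M)$-regular on $[0,T^*]$ and let $0<\lambda t\leq T^*$. Let $P$ be a $(\Lambda,M)$-regular model on $[0,\lambda t]$ with the quotes of $Q$ on $[t/\lambda,\lambda t]$. Then some diffusion has all the quotes of $Q$ and, at time $t$, the joint law of $P$.

\textbf{Proof:} Apply the Main Lemma from $Q$ to $P$ on $[t/\lambda,t]$ and from $P$ to $Q$ on $[t,\lambda t]$. Use the flow of $Q$ elsewhere, and apply Fact 1. \done

\textbf{Remark:} The shape of Theorems 3 and 4 is forced in three respects.
\begin{itemize}
\item \textsl{The factor must depend on the constants.} In any irreducible market, Theorem 2 b) and a change of time give two regular models that agree on an interval of arbitrarily large ratio, although no martingale has the earlier quotes of one and the later quotes of the other.
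\item \textsl{The look-ahead must be proportional to the maturity.} In an irreducible basket market on $\R^n$, the scaling $X_t\mapsto x_*+c\,(X_{t/c^2}-x_*)$ preserves $(\Lambda,M)$-regularity. Apply it to Theorem 2 a). There are then fixed $\Lambda,M$ and $\lambda_0>1$ such that, for every $t$, two $(\Lambda,M)$-regular markets have the same quotes up to $\lambda_0t$ and admit no common law at $t$.
\item \textsl{The order of $\lambda-1$ is correct as $\Lambda\to1$.} For bounded $M$, (\ref{lambda}) gives $\lambda=1+O(\Lambda-1)$. Conversely, let $\cH$ consist of the affine functions on $\R^n$, and let $P,Q$ have the constant covariances $\Lambda\Sigma$ and $\Sigma/\Lambda$. Both are $(\Lambda,\Lambda^n)$-regular. A martingale can pass from $p_T$ to $q_{\lambda T}$ only if $\lambda\geq\Lambda^2$.
\end{itemize}

\section{Conclusion}

As soon as the quoted underlyings of a vanilla market satisfy one relation, no calibration can share the sequential character of Dupire's. The obstruction lies in the quotes, and no choice of model class removes it. In regular markets it has a finite range on the logarithmic scale of maturities, so that independent calibrations on overlapping windows can be assembled into one exact calibration.

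Three points are left open. The factor (\ref{lambda}) is large unless $\Lambda$ is close to $1$, and we do not know its true growth in $\Lambda$ and $M$. The delay in (\ref{ansatz}) needs the same payoffs to be quoted at different maturities, so strike grids that move with the maturity are not covered unless they are first completed to a common grid. Finally, the glued diffusion is given by an explicit formula and is not claimed to minimize mutual information. It would be interesting to know whether the optimizer of \cite[Theorem 3]{Kay} is itself approximately local in the maturity.

\appendix
\section{Two Facts on Diffusions}

\textbf{Fact 1:} Let $(r_t)_{0\leq t\leq T^*}$ be a weakly continuous flow of probability measures on $\Omega$ with mean $x_*$ and $r_0=\delta_{x_*}$. Suppose $\partial_tr_t=\D(a(t,\cdot)\,r_t)$, where $a\geq0$ is Borel and $\int_0^{T^*}\!\int\mathrm{tr}\,a\,dr_t\,dt<\infty$. Then there is a diffusion with local covariance $a$ and marginals $r_t$.

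This follows from the superposition principle \cite[Theorem 2.5]{Trevisan}. It states that a weakly continuous probability solution of a Fokker--Planck equation on $\R^n$, whose coefficients are integrable against the solution in space and time, is the marginal flow of a solution of the corresponding martingale problem on continuous paths. We apply it in the coordinates $z$, where the drift is $0$ or $(-a^{ii}/2)_i$. The process $X$ is then a local martingale. In the additive case its quadratic variation is integrable. In the multiplicative case it is positive with constant mean. In both cases it is a martingale.

\textbf{Fact 2:} On a bounded horizon, let $a$ be bounded, uniformly positive definite, and H\"older in $z$ uniformly in time. Then the diffusion with local covariance $a$ is $(\Lambda,M)$-regular for all large $\Lambda$ and all $M\geq M(\Lambda)$.

In the coordinates $z$ the drift is bounded. By \cite[Theorem 1.2]{MPZ}, the density of a displacement $w$ over a time $\tau$ therefore lies between $C^{-1}\tau^{-n/2}e^{-C|w|^2/\tau}$ and $C\tau^{-n/2}e^{-|w|^2/(C\tau)}$, for some $C$. For large $\Lambda$, the first function dominates a constant multiple of $\gamma_{\tau/\Lambda}$, and the second is dominated by a constant multiple of $\gamma_{\Lambda\tau}$, uniformly for bounded $\tau$. Integration against $p_s$ gives (\ref{gauss}).

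\end{document}
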